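# Near-Optimal Conservative Approximation of the Dip in Randomly Ordered Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofmeyr, Pavlidis and Eckley showed that a fixed memory summary of a data stream yields a lower bound on the dip statistic. Their result leaves the size of the shortfall open, and quantile summaries of size $k$ only reduce it to about $1/k$. We consider streams of $n$ distinct values, with $n$ known and $k\le n/\log^{12}n$. We give a one-pass algorithm, using $O(k\log^2n)$ words, which never exceeds the dip in any arrival order. In random order its shortfall is $O((k^2n)^{-1/3}\log^{7/2}n)$ with high probability. If the dip may be exceeded with a small probability $\delta$, we show that the optimal shortfall in random order is

$$(kn)^{-1/2}\min\{\log(n/\delta),(n/k)^{2/3}\}^{1/4}$$

up to factors polylogarithmic in $n$. The matching lower bound includes the case $\delta=0$.

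## 1 Introduction

A divisive clustering method has to decide when a cluster should be split. Hofmeyr et al. (2016) make this decision on a data stream by applying the dip test (Hartigan and Hartigan, 1985) to projected data. Since the sample cannot be stored, they cover it with $k$ intervals and spread the observations evenly within each. Their central theoretical result, Lemma 2 of their paper, is that this never increases the dip. Compression therefore cannot cause a false split.

That result does not say how much of the dip is lost, and so gives no control over power. The precision required is high. The dip of a uniform sample of size $n$ has order $n^{-1/2}$, and for a smooth unimodal density such as the Gaussian it has order $n^{-3/5}$ (Cheng and Hall, 1998). A summary with error $1/k$ needs size $n^{1/2}$ or $n^{3/5}$ to resolve these scales.

In this article we determine, up to logarithmic factors, how accurate a conservative approximation can be when distinct observations arrive in random order. This includes independent sampling from any continuous distribution. With memory of order $k$, and ignoring logarithms, we show that:

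1. The guarantee of Hofmeyr et al. can be kept on every stream while the shortfall in random order falls to $(k^2n)^{-1/3}$.
2. If the guarantee may fail with probability $1/n$, the shortfall falls to $(kn)^{-1/2}$.
3. Both rates, and those for all intermediate failure probabilities, are optimal.

In particular, certainty has a polynomial cost. Resolving the scale $n^{-1/2}$ takes memory about $n^{1/4}$ if the dip may never be exceeded, and polylogarithmic memory if it may be exceeded with probability $1/n$.

Section 2 reviews earlier work, and Section 3 states the problem and our results. Section 4 develops the components of the method, which are assembled in Section 5. Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

The dip is 1-Lipschitz in the supremum norm. Any summary of the empirical distribution with error $\epsilon$ therefore gives, after subtracting $\epsilon$, a conservative approximation with shortfall at most $2\epsilon$. The deterministic summary of Greenwald and Khanna (2001) uses $O(\epsilon^{-1}\log(\epsilon n))$ words. Karnin et al. (2016) reduce the logarithmic factor by randomisation, and Gupta et al. (2024) remove it for bounded integer data. To our knowledge, the resulting rate $1/k$ is the best previously available for the dip.

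Random order is known to help in estimating a single quantile (Guha and McGregor, 2009; McGregor and Valiant, 2012). The work closest to our upper bound is that of Lebeda and Tětek (2024), who test identity to a known distribution in Kolmogorov distance with polylogarithmic memory. They observe that intervals of small mass are numerous but cheap to measure, and can thus be measured one after another on fresh data. Section 4.2 combines their idea with pivots drawn from the stream, as used by Guha and McGregor. Our problem differs in that there is no reference distribution, and a statistic of the entire sample must be bounded from one side. Roy and Vasudev (2023) study streaming tests of monotonicity for discrete distributions.

The scale $(kn)^{-1/2}$ also appears in the needle problem, which asks whether one value is unusually frequent (Lovett and Zhang, 2023; Braverman et al., 2024). Our lower bound borrows the planted value from that problem, and the cut-and-paste principle from communication complexity. Its proof is self-contained, and obtains the dependence on $\delta$ by biased resampling.

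## 3 Problem Description

Let $\mathcal X$ be a set of $n$ distinct reals with empirical distribution function $F$. We write $F(I)=|\mathcal X\cap I|/n$ for the *mass* of an interval $I$. The dip is $\mathrm{Dip}(F)=\inf_U\|F-U\|_\infty$, where $U$ ranges over unimodal distribution functions.

An algorithm is given $n$, reads $\mathcal X$ once, and returns a number $D$. Its memory is what it retains between observations. A *word* holds one observation or an integer of $O(\log n)$ bits. Throughout, $C$ and $c$ denote positive absolute constants which may change between occurrences, and $n$ is sufficiently large.

**Conservative Algorithm** An algorithm is *$\delta$-conservative* if $P(D>\mathrm{Dip}(F))\le\delta$ for every $\mathcal X$ presented in uniformly random order.

A deterministic $0$-conservative algorithm thus satisfies $D\le \mathrm{Dip}(F)$ in every order. With the convention $\log(n/0)=\infty$, define

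$$\beta=\min\{\log(n/\delta),(n/k)^{2/3}\},\qquad \rho=\frac{\beta^{1/4}}{\sqrt{kn}}.$$

For $\delta=0$ this gives $\rho=(k^2n)^{-1/3}$.

**Theorem 1** *Let $1\le k\le n/\log^{12}n$ and $0\le\delta\le1$. There is a deterministic $\delta$-conservative algorithm using $O(k\log^2n)$ words such that, for every $\mathcal X$ in random order, with probability at least $1-1/n$,*

$$0\le\mathrm{Dip}(F)-D\le C\rho\log^{7/2}n.$$

**Theorem 2** *There is an absolute constant $\delta_0>0$ with the following property. Let $1\le k\le n/\log^{12}n$ and $0\le\delta\le\delta_0$. For every $\delta$-conservative algorithm with $k$ bits of memory, deterministic or randomised, there is an $\mathcal X$ for which, in random order, with probability at least $c$,*

$$\mathrm{Dip}(F)-D\ge c\rho\log^{-9/4}n.$$

The sets in Theorem 2 lie in a fixed collection of at most $n^5$ reals. On these instances a word takes $O(\log n)$ bits, so the theorems match up to logarithmic factors. Without an assumption on the order, the rate $1/k$ cannot be improved.

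**Proposition 3** *Let $1/n\le\epsilon\le1/400$. An algorithm which estimates the dip within $\epsilon$ with probability at least $2/3$, for every $\mathcal X$ and every order, needs $\Omega(1/\epsilon)$ bits.*

Table 1: Memory necessary and sufficient for a given shortfall, up to polylogarithmic factors

| Shortfall | Arbitrary order | Random order, $\delta=0$ | Random order, $\delta=1/n$ |
|---|---|---|---|
| $n^{-1/2}$ | $n^{1/2}$ | $n^{1/4}$ | $1$ |
| $n^{-3/5}$ | $n^{3/5}$ | $n^{2/5}$ | $n^{1/5}$ |

When $\delta=0$, a test based on $D$ rejects only if the full sample test with the same critical value does. One may also report the larger of $D$ and the statistic of Hofmeyr et al., without affecting either guarantee of Theorem 1.

## 4 Methodology

We use the first $t$ observations to choose a small set of *knots*, and the remainder to bound $F$ at the knots. The difficulty is that $F$ is known only to within about $t^{-1/2}$ when the knots are chosen, whereas they must preserve the dip to within about $(kt)^{-1/2}$. Set

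$$t=\left\lfloor \frac n{2\sqrt\beta}\right\rfloor,\qquad \eta=\frac{C_3\log^{7/2}n}{\sqrt{kt}},$$

where the constant $C_3$ is fixed in Section 5.1. Then $\frac14k\log^8n\le t\le n/2$. Hence $\eta\ge1/n$, and $k\eta\to0$ uniformly in $k$ and $\delta$.

### 4.1 Certifying the Dip with Four Points

For a level $\lambda\ge0$ let $H_\lambda(x)=F(x)-\lambda x$. For observations $a\le b\le c\le d$ define

$$\zeta_\lambda(a,b,c,d)=\min\{H_\lambda(b)-H_\lambda(a),\ H_\lambda(b)-H_\lambda(c),\ H_\lambda(d)-H_\lambda(c)\}.$$

For nonempty $S\subset\mathcal X$, let $Z(S)$ be the maximum of $\zeta_\lambda$ over all levels and all quadruples in $S$. With points ranging over $S$, put

$$E_1(\lambda)=\max_{u\le v}\{H_\lambda(v)-H_\lambda(u)\},$$

$$E_2(\lambda)=\max_{a\le b\le c\le d}\{H_\lambda(b)-H_\lambda(a)+H_\lambda(d)-H_\lambda(c)\}.$$

The following lemma recasts the classical equivalence of the dip and the excess mass.

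**Lemma 4**

*(i) $\zeta_\lambda(a,b,c,d)\ge H_\lambda(b)-H_\lambda(a)+H_\lambda(d)-H_\lambda(c)-E_1(\lambda)$ for quadruples in $S$, and the maximum of $\zeta_\lambda$ over these is $E_2(\lambda)-E_1(\lambda)$.*

*(ii) $2\,\mathrm{Dip}(F)=Z(\mathcal X)+1/n$.*

*(iii) If $h=Z(S)>0$, there are $\lambda^*>0$ and $a<b<c<d$ in $S$ such that, at level $\lambda^*$,*

$$E_2=E_1+h,\qquad H(d)-H(a)=E_1,\qquad H(b)-H(c)=h,$$

*and either $H(a)=H(c)$ or $H(b)=H(d)$.*

### 4.2 Reading the Sample in Sorted Order

Let $N_T(I)$ count the observations falling in $I$ during a block $T$ of consecutive times, and let $L=12\log n$.

**Regular Stream** A stream is *regular* if, for every interval $I$ and block $T$,

$$\big|N_T(I)-|T|F(I)\big|\le\sqrt{L|T|F(I)}+L.\tag{1}$$

Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4). In random order, each instance of (1) therefore fails with probability at most $2e^{-L/2}$. There are at most $n^4$ instances, so the stream is regular with probability at least $1-1/n$. The rest of this section assumes regularity. Since (1) covers all $I$ and $T$, both may be chosen adaptively.

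Store the first $k\lceil CL\rceil$ observations, and let $s_1<\dots<s_{k-1}$ divide them into $k$ groups of equal size. Let $s_0$ and $s_k$ be the extremes of the first $\lceil CL/\eta\rceil$ observations. The intervals $[s_{j-1},s_j]$ are the *cells*. For large $C$, (1) gives

$$\frac1{2k}\le F(s_{j-1},s_j]\le\frac2k,\qquad F(-\infty,s_0]\le\eta,\qquad F(s_k,\infty)\le\eta.$$

We attach to certain observations $x$ a *label* $y$. Any two labelled points $(x,y)$ and $(x',y')$ with $x\le x'$ will satisfy

$$\big|y'-y-F(x,x']\big|\le\eta\,\big(1+kF(x,x']\big).\tag{2}$$

A *piece* is a subinterval of a cell with labelled endpoints.

**Lemma 5** *The cell boundaries can be labelled using $O(\log^3n/(k\eta^2))$ observations. A piece $J$ can then be scanned as follows. Labelled points of $J$, including its endpoints, are emitted in increasing order, with consecutive points separated by mass at most $\eta$. The scan uses $O(\log n)$ words and $O((F(J)+\eta)\eta^{-2}\log^4n)$ observations, and may be paused after any emission. If scans are nested at most three deep, all labels satisfy (2).*

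Here one scan is nested in another if the latter supplies its endpoints. Different scans may read the same observations concurrently.

### 4.3 Searching for the Level

#### 4.3.1 Windows

A *scale* is a power of two $\sigma\in[C_0\eta,1]$, where $C_0\ge16$ is a large constant. It is *coarse* if $\sigma\ge32/k$, and *fine* otherwise.

To build a *$\sigma$-grid* on an interval with labelled endpoints, pass through its cell boundaries if $\sigma$ is coarse, and through scans of its intersections with the cells if $\sigma$ is fine. Keep the first point, the last point, and each point whose label exceeds the previously kept label by at least $\sigma/2$. The points passed through are separated by mass at most $\sigma/16$. By (2), every gap of the grid therefore has mass at most $\sigma$, and every gap but the last has mass at least $\sigma/4$.

A *$\sigma$-window* is a union of at most 100 consecutive gaps. Any subinterval $[p,q]$ with $F(p,q]<20\sigma$ lies in a window, and the smallest such window extends it by mass at most $\sigma$ on each side. Within a window, differences of labels have error $O(\tau)$, where

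$$\tau=\eta(1+k\sigma).$$

The ratio $\tau/\sigma\le1/C_0+k\eta$ can be made as small as we wish.

#### 4.3.2 Probes

A *pattern* is a contiguous subsequence of

$$(-1,1,-1,1),\qquad(-2,1,-2),\qquad\text{or}\qquad(2,-1,2).$$

To *probe* a window $W$ at level $\lambda$, scan its intersection with each cell. For each such piece and each pattern $\gamma$, return emitted points $x_1\le\dots\le x_r$ which maximise $\sum_i\gamma_i(y_i-\lambda x_i)$. This needs $O(1)$ additional words per piece, since it suffices to maintain the best tuple for each prefix of each pattern.

**Lemma 6** *Let a $\sigma$-window $W$ be probed at $\lambda$, and let $|\lambda'/\lambda-1|\le\kappa\le1/2$. Let $\gamma$ be a pattern, and let $x_1\le\dots\le x_r$ be observations in $W$ with $F(x_i,x_{i+1}]>2\eta$ whenever $\gamma_i<0<\gamma_{i+1}$. Then the returned points include $x'_1\le\dots\le x'_r$ with*

$$\sum_i\gamma_iH_{\lambda'}(x_i')\ge\sum_i\gamma_iH_{\lambda'}(x_i)-C\big(\eta+\kappa\min\{\sigma,1/k\}\big).$$

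If $\kappa=O(\tau/\sigma)$ the loss is only $O(\eta)$, although the labels across a long window are far less accurate than this.

#### 4.3.3 Bisection

The *excess* of $I=(u,v]$ is $e_\lambda(I)=H_\lambda(v)-H_\lambda(u)$. We use three *families* of intervals with endpoints in $\mathcal X\cap W$: all of them, those ending at the right end of $W$, and those starting at its left end.

Fix a family. After a probe at $\lambda$, consider its members whose endpoints are returned points or ends of $W$. Let $I_\lambda$ be the one with the largest excess, as computed from the labels.

To *explore* $W$, run a bisection for each family, each pair $z<z'$ of grid points of $W$, and each threshold $\omega\in\{\sigma,2\sigma,\dots,100\sigma\}$. The initial bracket is

$$[\,\sigma/(z'-z),\ 32\sigma/(z'-z)\,].$$

At each of $\lceil\log_2(64n)\rceil$ steps, probe the midpoint $\lambda$. Keep the upper half if the labelled mass of $I_\lambda$ is at least $\omega$, and the lower half otherwise. Let $K(W)$ consist of the grid points of $W$ and all points returned by these probes.

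**Lemma 7** *For each $C_1\ge1$ there is a $C_2$ such that the following holds once $C_0$ and $n$ are large enough. Suppose that $\sigma\le\lambda^*(z'-z)\le32\sigma$ for two grid points of $W$. Suppose that $I_1$ maximises $e_{\lambda^*}$ over one of the families, and that $I_0$ in the same family has $F(I_0)\le F(I_1)-5\sigma$. Then at least one of the following holds.*

*(i) Some probed level satisfies $|\lambda^*/\lambda-1|\le C_2\tau/\sigma\le1/2$.*

*(ii) Some $I$ in the family, with endpoints in $K(W)$, has $e_{\lambda^*}(I)\ge e_{\lambda^*}(I_0)+C_1\tau$.*

## 5 The Algorithm

There is room to store the output of every coarse window, but not of every fine one. We select among the latter using a *score*. For a labelled quadruple, compute each of the three differences in $\zeta_\lambda$ from the two labels $y,y'$ concerned, and subtract $2\eta(1+k|y'-y|)$. The score is the minimum of the three results, maximised over $\lambda$.

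By (2), each result is at most the true difference. It falls short by at most $C\eta(1+kw)$, where $w$ is the mass between the two points.

A *region* is a union of $\min\{k,1300\}$ consecutive cells. Every subinterval of $[s_0,s_k]$ of mass below $640/k$ lies in a region.

**Algorithm 1: Knot Selection**

1. Choose and label the cell boundaries.
2. Explore all coarse windows of $[s_0,s_k]$, scanning all pieces concurrently. Let $K_0$ be the union of the sets $K(W)$.
3. Process all regions concurrently. In each, take in turn every fine scale $\sigma$ and every $\sigma$-window $W$ of the region.
   - Explore $W$, and score all quadruples in $K_0\cup K(W)$.
   - Take in turn every scale $\sigma'<\sigma$ and every $\sigma'$-window $W'$ of $W$. Explore $W'$, score all quadruples in $K_0\cup K(W)\cup K(W')$, and discard $K(W')$.
   - Discard $K(W)$. Throughout, retain the region's best scoring quadruple.
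4. Let $S$ consist of $K_0$, the cell boundaries and the retained quadruples.

**Proposition 8** *On a regular stream, $Z(S)\ge Z(\mathcal X)-C\eta$.*

It remains to bound $F$ on $S$. The points $s_1,\dots,s_{k-1}$ cut the line into $k$ intervals, open on the left. Their counts are maintained exactly from the start, which is possible because the initial observations were stored. For $x\in S$, let $J_x$ be the interval containing $x$ and let $I_x=J_x\cap(-\infty,x]$. Then $F(x)-F(I_x)$ is known at the end of the stream.

Let $U_x$ count the first $t$ observations in $J_x$, and let $V_x$ count the later observations in $I_x$. If $\beta<\log(n/\delta)$, we use the bounds

$$V_x/n\le F(I_x)\le(V_x+U_x)/n.\tag{3}$$

Otherwise we use

$$\left|F(I_x)-\frac{V_x}{n-t}\right|\le\frac{\sqrt{12\beta tF(J_x)}+12\beta}{n-t}.\tag{4}$$

Define $Z^-$ in the same way as $Z(S)$, but with the resulting upper bounds on $F$ at $a,c$ and lower bounds at $b,d$. The output is

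$$D=\tfrac12\big(\max\{Z^-,0\}+1/n\big).$$

On an irregular stream, knot selection may fail to finish by time $t$ within its memory allowance. In that case we return $D=1/(2n)$.

### 5.1 Computational Complexity

A cell lies in $O(1)$ windows of each coarse scale. An exploration makes $O(\log n)$ probes, each returning $O(1)$ points per cell. Step 2 therefore uses $O(k\log^2n)$ words and $O(\log^5n/(k\eta^2))$ observations.

In Step 3 the grids are generated as they are needed. Each region holds $O(1)$ scans and two sets of $O(\log n)$ points. Exploring a fine $\sigma$-window takes $O(\sigma\eta^{-2}\log^5n)$ observations. A region has $O(1/(k\sigma))$ such windows, and each of these has $O(\sigma/\sigma')$ windows of scale $\sigma'$. Summing over $O(\log^2n)$ pairs of scales gives $O(\log^7n/(k\eta^2))$ observations.

This dominates the cost of Steps 1 and 2 and of building the grids. For a sufficiently large $C_3$, knot selection on a regular stream is therefore complete by time $t$. The total memory is $O(k\log^2n)$ words.

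## 6 Conclusions

For distinct observations in random order, we have determined the accuracy of conservative one-pass approximation of the dip up to logarithmic factors. The bound can be made to hold on every stream while its shortfall in random order is polynomially smaller than that guaranteed by a quantile summary.

The results concern unweighted samples, and do not cover the drifting distributions or forgetting factors considered by Hofmeyr et al. (2016). The constants are large, and we have not tried to match their $O(k)$ update time. The exact logarithmic factors remain open.

## Appendix A. Proofs

**Proof of Lemma 4.** Denote the three differences in $\zeta_\lambda$ by $A_1,A_2,A_3$.

(i) We have $A_1+A_3=A_2+H(d)-H(a)$, and each of $A_1$, $A_3$ and $H(d)-H(a)$ is at most $E_1$. This proves the inequality, and hence $\max\zeta_\lambda\ge E_2-E_1$. Conversely, let $(u,v)$ attain $E_1$. Evaluate the sum defining $E_2$ at $(u,v,c,d)$ if $v\le c$, at $(a,b,u,v)$ if $u\ge b$, and at $(u,b,c,v)$ otherwise. In each case $E_2\ge E_1+\zeta_\lambda(a,b,c,d)$.

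(ii) Let $\hat E_j(\lambda)$ be the supremum of $\sum(F(I)-\lambda|I|)$ over $j$ disjoint closed intervals. The classical identity is $2\,\mathrm{Dip}(F)=\sup_\lambda(\hat E_2-\hat E_1)$ (Müller and Sawitzki, 1991; Cheng and Hall, 1998). For $S=\mathcal X$ we have $\hat E_1=E_1+1/n$ and $\hat E_2=E_2'+2/n$, where $E_2'$ is $E_2$ restricted to $b<c$. Moreover $E_2=\max\{E_2',E_1\}$, and $E_2'=E_1=0$ for large $\lambda$. The claim now follows from (i).

(iii) Take a maximising level $\lambda^*$ and a quadruple attaining $E_2(\lambda^*)$. By (i) its value is $h$, so its points are distinct and $\lambda^*>0$. As $\lambda$ grows, $A_2$ strictly increases while $A_1$ and $A_3$ strictly decrease. Optimality of $\lambda^*$ forces $A_2=\min\{A_1,A_3\}=h$. Finally, $H(d)-H(a)=E_2-A_2=E_1$. □

**Proof of Lemma 5.** Put $\ell=\lceil4\log n\rceil$ and $\epsilon=\eta/(10\ell)$. Suppose we know a bound $w\ge\max\{F(I),\eta\}$. By (1), the relative frequency of $I$ in $\lceil CLw/\epsilon^2\rceil$ observations, rounded to a multiple of $n^{-2}$, is within $\epsilon$ of $F(I)$. Call this *measuring* $I$. Measure all cells concurrently, and label their boundaries by the cumulative sums.

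To scan a piece $[p,q]$, emit $p$ and process $(p,q]$ as follows. Measure it, and emit $q$ if the result is at most $\eta/2$. Otherwise let $r$ be the median of the next $\lceil CL\rceil$ observations in $(p,q]$. Measure $(p,r]$, and label $r$ by adding the result to the label of $p$. Then process $(p,r]$ and $(r,q]$ in turn. For the initial interval, (2) allows the bound $w=2(|y_q-y_p|+\eta)$. For the others, use twice the measured mass of the parent.

An interval which is not split has mass at most $\eta$. One which is split has mass at least $\eta/4$. By (1), its median is found within $O(L/\eta)$ observations, and each part has at most three quarters of its mass. The recursion thus has depth at most $\ell$, and the splits at each depth cost $O(LF(J)/\epsilon^2)$ observations in total. This gives the stated costs.

Within a cell, the error $y-F(x)$ of a label differs from that of the left boundary by at most $3\ell\epsilon$. The errors at adjacent boundaries differ by at most $\epsilon$. At most $2kF(x,x']+1$ boundaries lie between $x$ and $x'$, and (2) follows. □

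**Proof of Lemma 6.** Assign the $x_i$ to pieces in order. Each piece receives a subpattern, and at most four pieces are involved, so it suffices to treat one.

Move $x_i$ to the nearest emitted point weakly to its right if $\gamma_i<0$, and weakly to its left if $\gamma_i>0$. The separation condition preserves their order. Since $\lambda'\ge0$, each term loses at most $2\eta$.

With $\theta=\lambda'/\lambda$, the returned tuple maximises $\sum\gamma_i(\theta y_i-\lambda'x_i)$. The piece has mass $O(\min\{\sigma,1/k\})$. By (2), $\theta y-F(x)$ is constant on it up to $O(\eta+\kappa\min\{\sigma,1/k\})$. The constant contributes equally to all tuples, which proves the claim. □

**Proof of Lemma 7.** Lemma 6 with $\kappa=0$, together with (2), gives $e_\lambda(I_\lambda)\ge e_\lambda(I)-C\tau$ for every $I$ in the family. Intervals of mass at most $2\eta$ are covered by comparison with an empty interval. Also, the labelled mass of $I_\lambda$ is within $C\tau\le\sigma/2$ of its true mass.

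Let $\theta=\lambda^*/\lambda$. Since $\theta e_\lambda(I)=e_{\lambda^*}(I)+(\theta-1)F(I)$, we obtain

$$e_{\lambda^*}(I_\lambda)-e_{\lambda^*}(I)\ge(\theta-1)\big(F(I)-F(I_\lambda)\big)-C\theta\tau.\tag{5}$$

Consider the bisection for $z,z'$ with a threshold satisfying $F(I_0)+2\sigma\le\omega\le F(I_1)-2\sigma$. With $C$ as in (5), put $C_2=2C+C_1$ and $\kappa=C_2\tau/\sigma\le1/2$. Suppose both conclusions fail.

If $\theta>1+\kappa$, then (5) with $I=I_1$ gives $F(I_1)-F(I_\lambda)\le2C\tau/\kappa\le\sigma$, so the upper half is kept. If $\theta<1-\kappa$, then (5) with $I=I_0$ gives $F(I_\lambda)-F(I_0)\le(C+C_1)\tau/\kappa\le\sigma$, so the lower half is kept.

The bracket therefore always contains $\lambda^*$. The last probe then has $|\theta-1|\le1/n\le\kappa$, a contradiction. □

**Proof of Proposition 8.** Let $\mathcal X'=\mathcal X\cap[s_0,s_k]$. A quadruple of value greater than $\eta$ has $b>s_0$ and $c<s_k$. Replacing $a$ by $\max\{a,s_0\}$ and $d$ by $\min\{d,s_k\}$ shows that $h:=Z(\mathcal X')\ge Z(\mathcal X)-\eta$. We may assume $h\ge20C_0\eta$, since $Z(S)\ge0$.

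Apply Lemma 4(iii) to $\mathcal X'$, and write $H=H_{\lambda^*}$. We treat the case $H(a)=H(c)$. The other case is its mirror image, and uses the third family and the pattern $(2,-1,2)$. After adding a constant to $H$,

$$H(a)=H(c)=0,\qquad H(b)=h,\qquad H(d)=E_1\ge h.$$

Using $E_2=E_1+h$, points of $\mathcal X'$ satisfy

$$H(x)\ge0\qquad(x\le d),\tag{6}$$

$$H(v)-H(u)\le h+H(x)\qquad(u\le v\le x\le d),\tag{7}$$

$$H(v)-H(u)\le h\qquad(d\le u\le v).\tag{8}$$

These follow from the pair $(x,d)$ and the quadruples $(u,v,x,d)$ and $(a,d,u,v)$ respectively.

Put $w=F(a,d]$ and $w'=F(a,c]\ge h$. Choose a scale with $10\sigma\le w<20\sigma$, and an explored $\sigma$-window $W\supset[a,d]$. If $\sigma$ is fine, take $W$ to be a window of a region. The constant $C_1$ is fixed below.

*Step 1: the large window.* We show that one of the following holds.

(A) $K(W)$ contains a quadruple with $\zeta_{\lambda^*}\ge h-C\eta$.

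(B) $w'<5\sigma$, and there are $u\le v$ with $v\in K(W)$ and $H(v)-H(u)\ge h+C_1\tau$.

Let $z$ and $z'$ be the first and last grid points in $[a,d]$.

Suppose first that $E_1>w-3\sigma$. Since $E_1\le F(c,d]=w-w'$, we have $h\le w'<3\sigma$. Also $H(z')\ge E_1-\sigma>6\sigma\ge h+C_1\tau$. Thus (B) holds with $u=a$ and $v=z'$.

Otherwise,

$$\sigma\le F(z,z']-E_1\le\lambda^*(z'-z)\le\lambda^*(d-a)\le w<20\sigma.$$

Apply Lemma 7 to the first family with $I_1=(a,d]$. Take $I_0=(c,d]$ if $w'\ge5\sigma$, and $I_0=(a,b]$ if not. Conclusion (i) gives (A), by Lemma 6 for the pattern $(-1,1,-1,1)$ and Lemma 4(i). Conclusion (ii) is impossible for the first choice of $I_0$, which is itself a maximiser. For the second choice it gives (B).

*Step 2: the small window.* Assume (B). By (8) we have $u<d$, so (6) gives $H(v)\ge h+C_1\tau$.

Choose a scale with $10\sigma'\le w'<20\sigma'$, so that $\sigma'<\sigma$. Let $W'$ be the smallest $\sigma'$-window containing $[a,c]$ in the following grid:

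- the grid on $[s_0,s_k]$, if $\sigma'$ is coarse;
- the grid on a region containing $[a,c]$, if $\sigma'$ is fine and $\sigma$ is coarse;
- the grid on $W$, if $\sigma$ is fine.

Its right end $r$ satisfies $F(c,r]\le\sigma'<F(c,d]$, so $r<d$. By (6), both $(a,r]$ and $(c,r]$ maximise the excess over the second family of $W'$. If $z_1$ is the first grid point of $W'$ in $[a,c]$, then (6) also gives

$$9\sigma'\le F(z_1,c]\le\lambda^*(c-z_1)\le\lambda^*(r-z_1)\le\lambda^*(r-a)\le F(a,r]\le21\sigma'.$$

Apply Lemma 7 to $W'$ with the constant $1$ in place of $C_1$. Only conclusion (i) is possible. Lemma 6 for the pattern $(-2,1,-2)$ then gives $a'\le b'\le c'$ in $K(W')$ with

$$H(b')-2H(a')-2H(c')\ge h-C'\eta,$$

where $C'$ does not depend on $C_1$.

By (7), $H(b')-H(a')-H(c')\le h$. Together with (6), this shows that $H(a')$ and $H(c')$ lie in $[0,C'\eta]$. If $C_1>C'$, then (7) with $x=c'$ also forces $v>c'$. The three differences of the quadruple $(a',b',c',v)$ are therefore at least

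$$h-C'\eta,\qquad h-C'\eta,\qquad h+C_1\tau-C'\eta.$$

*Step 3: retention.* If the windows used are all coarse, the quadruple lies in $K_0$ and we are done. Otherwise it is scored in Step 3 of Algorithm 1.

In case (A), each difference then spans mass $O(1/k)$ and loses $O(\eta)$ in scoring. In case (B), the same is true of the first two differences. The third spans mass at most $101\sigma$, and loses at most $C''\tau$ for an absolute constant $C''$. We fix $C_1=C'+C''+1$, and then choose $C_0$ large enough for Lemma 7 and for $C_1\tau\le\sigma$.

In both cases the score is at least $h-C\eta$. The retained quadruple scores at least as much, and its score is at most $Z(S)$. □

**Proof of Theorem 1.** Whenever the bounds in use are valid, $Z^-\le Z(\mathcal X)$, and Lemma 4(ii) gives $D\le\mathrm{Dip}(F)$. The default output $1/(2n)$ is also at most the dip.

The bounds (3) hold on every stream. The bounds (4) follow from (1) for the block of the first $t$ times, with $L$ replaced by $12\beta=12\log(n/\delta)$. They therefore hold on regular streams. By a union bound over intervals, they fail with probability at most $2n^2(\delta/n)^6\le\delta$. Hence the algorithm is $\delta$-conservative.

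Now let the stream be regular. When (3) is used, $\beta=(n/k)^{2/3}$ and the bounds have width $O(t/(kn))=O(\rho)$. When (4) is used they have width $O(\sqrt{\beta t/k}/n+\beta/n)$, which is $O(\rho)$ because $\beta\le(n/k)^{2/3}$. By Proposition 8,

$$Z^-\ge Z(S)-C\rho\ge Z(\mathcal X)-C(\eta+\rho).$$

Finally, $\eta=O(\rho\log^{7/2}n)$. □

The lower bounds use samples whose dip is governed by their largest group. Put $K=4n$, and call $[-K^{-j}-K^{-j-1},-K^{-j}]$ *group $j$*.

**Lemma 9** *Suppose $\mathcal X$ lies in the union of the groups, with $N_j$ points in group $j$ and $N_{>j}$ points in later groups. Then*

$$\max_j\min\{N_j,N_{>j}\}-1\le2n\,\mathrm{Dip}(F)\le\max_jN_j.$$

**Proof** The gap after group $j$ has length at least $K^{-j}/2$, and groups $j,j+1,\dots$ together span at most $2K^{-j}$.

Suppose $\zeta_\lambda(a,b,c,d)>0$ with $b$ in group $j$. If $a$ were in an earlier group, then $\lambda<2K^{j-1}$. This would give $H_\lambda(b)-H_\lambda(c)<4/K-1/n=0$, a contradiction. So $a$ is in group $j$, and $\zeta_\lambda\le(N_j-1)/n$.

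Conversely, if $N_j,N_{>j}\ge1$, let $a,b$ be the extreme points of group $j$, and let $c,d$ be those of the later groups. At $\lambda=2K^j$ the three differences are at least $(N_j-2)/n$, $1-1/n$ and $(N_{>j}-2)/n$. Lemma 4(ii) gives both inequalities. □

**Proof of Theorem 2.** We plant a heavy group which cannot be recognised early in the stream. We then remove early observations from it without changing the memory state.

*Parameters.* Let $m=Mk$, where $M\ge400$ is a large absolute constant divisible by 10. Within this proof, set

$$r=\frac nm,\qquad\Lambda=\log n,\qquad\alpha=\min\{\log(1/\delta),r^{2/3}\}\ge1,$$

$$q=\left\lfloor\frac r{\sqrt\alpha\,\Lambda^2}\right\rfloor,\qquad t=\frac{qm}{10},\qquad\theta=\frac{\sqrt{\alpha/q}}{2\Lambda},\qquad G=\alpha^{1/4}r^{1/2}\Lambda^{3/4},\qquad g=\frac Gn.$$

Since $r\ge\Lambda^{12}/M$, direct substitution gives $t=o(n)$, $\theta\le1$, $\theta^2q\le\alpha/4$ and $\theta q\to\infty$, as well as

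$$\theta q+\sqrt{r\Lambda}=o(G),\qquad G=o(r),\qquad tmg^2=o(1),\qquad\theta q/n\ge c\rho\Lambda^{-9/4}.\tag{9}$$

Fix $n^4$ values in each of the first $m$ groups. Let $\mu_0$ be uniform on all these values, and let $\nu_j$ be uniform on those in group $j$. Draw $J$ uniformly from $\{1,\dots,m\}$, and put $\mu_J=(1-g)\mu_0+g\nu_J$.

Under the *true* law the stream is i.i.d. from $\mu_J$. Conditionally on being a given set of distinct values, it is in uniformly random order. Under the *hybrid* law the first $t$ observations, denoted $A$, are instead drawn from $\mu_0$. The remainder is denoted $Q$.

The ratio $d\mu_0/d\mu_J$ has second moment at most $1+2mg^2$ under $\mu_J$. By (9), the density of the hybrid law with respect to the true law has second moment $1+o(1)$. In particular their total variation distance is $o(1)$.

*Twin blocks.* Work under the hybrid law. We carry out the construction for each value of the algorithm's random bits, and average over them. Divide $A$ into blocks $B_1,\dots,B_q$ of length $m/10$. Given the memory state before a block, the state after it partitions the possible blocks into at most $2^k$ classes.

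Independently for each $i$, draw a *twin* $B_i'$ from the law of a fresh block conditioned on the class of $B_i$. Given all the states, the blocks and twins are independent, and each twin has the law of its block. Hence any fixed choice of one block from each pair is an i.i.d. sample from $\mu_0$, and every choice leads to the same final state.

For a class $\mathcal C$, let $p_j$ be the conditional probability that group $j$ occurs in the block, and let $T=\{j:p_j\ge0.9\}$. By Markov's inequality, at least $0.8|T|$ groups of $T$ occur with conditional probability at least $1/2$. Unconditionally, the number of observations in these groups is binomial with mean $|T|/10$. Chernoff's bound gives

$$P(\mathcal C)/2\le(e/8)^{0.8|T|}\le2^{-|T|}.$$

Thus $E|T|\le1+E\log_2(1/P(\mathcal C))\le k+1$. The probability that group $J$ occurs in $B_i$ but not in $B_i'$ is therefore

$$\frac1mE\sum_jp_j(1-p_j)\ge\frac{0.1}m\big(m(1-e^{-0.1})-k-1\big)\ge0.009.$$

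*Biased resampling.* Mark each block independently with probability $\theta$. Form $A'$ by replacing a marked block with its twin whenever the twin has fewer observations in group $J$. The algorithm gives the same output on $AQ$ and $A'Q$.

Let $R$ be the resulting reduction in the count of group $J$. Then $ER\ge0.009\,\theta q$. Also, $R$ is at most the count of group $J$ in the marked blocks, which has mean $\theta q/10$ and variance at most $\theta q$. By the Paley–Zygmund inequality, $P(R\ge0.004\,\theta q)\ge4p$ for an absolute constant $p>0$ independent of $M$. Choose $M$ so that $P(J>m-2)\le p$.

By Chernoff bounds, union bounds and (9), the following all hold with probability $1-o(1)$.

- Each of $AQ$ and $A'Q$ consists of distinct values.
- In $AQ$, all group counts are $(1+o(1))r$, group $J$ has at least $r+G/2$ points, and every other group has at most $r+G/8$.
- The marked blocks contain at most $G/8$ points of any group, and so do their twins.

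On this event the largest count in $A'Q$ is $N_J-R$, where $N_J$ refers to $AQ$. If also $J\le m-2$, then $N_{>J}\ge N_J$. Put $\epsilon=\theta q/(2000n)$. By Lemma 9, with probability at least $2p$ both streams have distinct values and

$$\mathrm{Dip}(AQ)-\mathrm{Dip}(A'Q)\ge\frac{R-1}{2n}\ge2\epsilon.$$

Hence one of the following events has probability at least $p$.

(a) $AQ$ has distinct values and $D\le\mathrm{Dip}(AQ)-\epsilon$.

(b) $A'Q$ has distinct values and $D>\mathrm{Dip}(A'Q)$.

*Excluding (b).* Condition on $J$ and the states. The blocks of $A'$ are independent, and the $i$th has density

$$x\mapsto1+\theta\big[P(N_J(B_i')>N_J(x))-P(N_J(B_i')<N_J(x))\big]$$

with respect to the conditional law of $B_i$. This has mean one and lies in $[1-\theta,1+\theta]$. The density of $A'Q$ with respect to the hybrid law thus has second moment at most $(1+\theta^2)^q\le e^{\alpha/4}$.

Suppose (b) has probability at least $p$. By the Cauchy–Schwarz inequality, the algorithm exceeds the dip of a distinct sample with probability at least $p^2e^{-\alpha/4}$ under the hybrid law. A second application gives probability at least $\frac12p^4e^{-\alpha/2}$ under the true law. This is positive and at least $\frac12p^4\sqrt\delta$, so it exceeds $\delta$ whenever $0\le\delta\le\delta_0:=p^8/5$. That contradicts $\delta$-conservativeness.

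Event (a) therefore has probability at least $p$ under the hybrid law, and at least $p/2$ under the true law. The same bound holds conditionally on some set $\mathcal X$, and (9) completes the proof. □

**Proof of Proposition 3.** In the index problem, Alice holds $x\in\{0,1\}^m$ and Bob holds $i$. Any message from Alice which lets Bob recover $x_i$ with probability $2/3$ needs $\Omega(m)$ bits (Kremer et al., 1999).

Take $m=\lfloor1/(100\epsilon)\rfloor$ and $u=\lfloor n/(4m)\rfloor$. For each $j$, Alice inserts $u$ points in group $2j-x_j$, and then sends the memory state. Bob inserts $2u$ new points in group $2i$. He places the remaining points, of which there are at least $n/2$, in distinct groups beyond $2m$.

By Lemma 9, $2n\,\mathrm{Dip}(F)$ is at least $3u-1$ if $x_i=0$, and at most $2u$ if $x_i=1$. Since $(u-1)/(2n)>2\epsilon$, the estimate determines $x_i$. □
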